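# Tight Last-Iterate Rates for Ordered-Subsets EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered-subsets EM (OSEM) fits mixture weights and Poisson linear models by applying EM to one block of the data at a time. OSEM and its relaxed variants, RAMLA and BSREM, have been used for decades, but to our knowledge no global rate is known for their last iterate on noisy data. We prove such rates without any conditioning, smoothness or realizability assumption. For $N$ observations, $d$ unknowns and $n$ random subsets, $K$ passes of OSEM (with a small floor on the weights) leave an optimality gap of $O(\frac{\log d}{nK})+\widetilde O(\frac{dn}{N})$. This is the $n$-fold acceleration of EM seen in practice, and both terms are necessary up to logarithmic factors. For arbitrary subsets in arbitrary order, RAMLA and BSREM attain the rate $O(\sqrt{\log d/K})$, and no relaxation schedule does better in the worst case.

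## 1 Introduction

We consider the convex problem

$$\min_{x\in\mathbb R_+^d}F(x)\triangleq\sum_{j=1}^dx_j-\sum_{r=1}^Ny_r\log\big(\langle a_r,x\rangle+b_r\big)+\psi(x).\tag{1}$$

It covers maximum likelihood estimation of mixture weights, log-optimal portfolios (Cover, 1984) and Poisson inverse problems such as emission tomography (Shepp & Vardi, 1982). Without $b_r$ and $\psi$, the EM algorithm has gap at most $\log d/K$ after $K$ iterations, whatever the vectors $a_r$ are. However, each iteration reads all the data.

For large $N$, practitioners split the data into $n$ subsets and update after each one. Three versions are common: (I) OSEM (Hudson & Larkin, 1994), or mini-batch EM, takes a full EM step on each subset. (II) RAMLA (Browne & De Pierro, 1996) damps these steps by a decreasing relaxation parameter. (III) BSREM (De Pierro & Yamagishi, 2001) adds one step on the regularizer per pass.

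OSEM is popular because one pass is observed to do the work of about $n$ EM iterations, until progress stalls. Relaxation was introduced to remove the stall. The theory falls short on both counts.

*Convergence of OSEM is proved only for consistent data.* The proofs need a point that fits every subset exactly, which noisy data do not provide.

*Convergence of the relaxed methods is only asymptotic.* Rates for incremental gradient methods do not transfer. The update is multiplicative, and the loss is neither Lipschitz nor smooth.

Methods from online portfolio selection do have rates, but these concern an averaged iterate under independent sampling. Ordered-subsets methods reuse the same subsets and return their final point. This leaves the following question.

> *On arbitrary data, do ordered subsets provably accelerate EM, and at what rate does the last iterate of their relaxed versions converge?*

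### 1.1 Our Contributions

We answer the first part for random subsets and the second for arbitrary ones. Table 1 summarizes the results.

For OSEM, we show that a step on a random subset counts as much as a full EM step in the worst-case bound, down to an error of $\widetilde O(dn/N)$. We also show that this error is unavoidable.

For RAMLA and BSREM, we bound the last iterate under every non-increasing relaxation schedule below an explicit threshold. The optimal worst-case rate is $\Theta(\sqrt{\log d/K})$. We also prove that the iterates converge when the minimizer is not unique.

**Table 1.** Optimality gap after $K$ passes, for large $K$. The last column shows whether $\psi\ne0$ is allowed.

| Method | Reference | Rate | Subsets | Output | $\psi$ |
|---|---|---|---|---|---|
| EM | Csiszár & Tusnády (1984); Lin et al. (2021) | $\frac{\log d}{K}$ | None | Last | ✗ |
| Portfolio methods | Li (2020); Tsai et al. (2024) | $\widetilde O\big(\sqrt{d/(NK)}\big)$ | i.i.d. rows | Avg | ✗ |
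| OSEM | **Theorem 4.1** | $O\big(\frac{\log d}{nK}\big)+\widetilde O\big(\frac{dn}{N}\big)$ | Random | Last | ✗ |
| OSEM | **Theorem 4.2** | $\Omega\big(\frac{\log d}{nK}+\frac{dn}{N}\big)$ | Random | Last | ✗ |
| RAMLA/BSREM | Ahn & Fessler (2003); Helou & De Pierro (2005) | Asymptotic | Any | Last | ✓ |
| RAMLA/BSREM | **Theorem 4.3** | $O\big(\sqrt{\log d/K}\big)$ | Any | Last | ✓ |
| RAMLA | **Theorem 4.5** | $\Omega\big(\sqrt{\log d/K}\big)$ | Worst case | Last/Avg | ✗ |

## 2 Related Work

**Ordered-subsets methods.** Hudson & Larkin (1994) prove that OSEM converges for consistent data and balanced subsets. Byrne (1996) removes the balance condition by rescaling. Haltmeier et al. (2008) treat noisy data through a stopping rule, in the limit of vanishing noise. The version whose subsets consist of individual events is known as list-mode OSEM (e.g., Reader et al., 2002).

The first analyses of RAMLA and BSREM assume properties of the generated sequence itself. Ahn & Fessler (2003) avoid this by modifying the algorithm. Helou & De Pierro (2005) and Helou et al. (2014) give further convergence theorems under diminishing relaxation. These are the closest works to Theorems 4.3 and 4.4. They give no rate, and as far as we know their convergence of the iterates relies on a unique minimizer.

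**Batch and stochastic EM.** The $\log d/K$ rate of EM follows from the inequalities of Csiszár & Tusnády (1984); see also Lin et al. (2021). For general latent variable models, Cappé & Moulines (2009) study online EM asymptotically. Karimi et al. (2019) bound a stationarity measure under smoothness assumptions, for incremental EM (Neal & Hinton, 1998) and related methods that store past statistics.

With one fresh observation per step, relaxed EM for mixture weights is predictive recursion, whose statistical rate is bounded by Martin & Tokdar (2009) under a likelihood ratio condition. It is also the Soft-Bayes algorithm, whose regret over $T$ rounds is $O(\sqrt{dT\log d})$ (Orseau et al., 2017). Li (2020) converts this regret into a rate for the average iterate. Tsai et al. (2024) analyze a mini-batch dual averaging method, again with averaging.

**Last-iterate analysis.** Comparing a method with its own earlier iterates goes back to Zhang (2004) and Shamir & Zhang (2013), and was sharpened by Zamani & Glineur (2023). Liu & Zhou (2024) and Cai & Diakonikolas (2024) carry this out epoch by epoch for shuffled gradient methods. They also show that an error proportional to the comparator's own gap is harmless when its coefficient is of order $1/\log K$. We use both devices, and Lemma C.1 is a version of their recursions. The inequalities for EM to which we apply it are proved here.

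## 3 Preliminaries

**Notation.** We write $[n]\triangleq\{1,\dots,n\}$ and $a\wedge b\triangleq\min\{a,b\}$. The norm $\|\cdot\|$ is always the $\ell_1$ norm. Products $\odot$, quotients, logarithms and inequalities of vectors are coordinatewise. The basis vectors are $\mathbf e_j$, the all-ones vector is $\mathbf 1$, and $u\triangleq\mathbf 1/d$. We assume $d\ge3$ and define

$$\rho_r(x)\triangleq\langle a_r,x\rangle+b_r,\qquad \mathrm{KL}(v,x)\triangleq\sum_j\Big(v_j\log\frac{v_j}{x_j}-v_j+x_j\Big).$$

The following two assumptions hold throughout.

**Assumption 3.1.** For every $r\in[N]$, we have $a_r\in\mathbb R_+^d\setminus\{0\}$, $b_r\ge0$ and $y_r>0$. Moreover, $\sum_ry_r=1$.

**Assumption 3.2.** The function $\psi:\mathbb R_+^d\to\mathbb R$ is convex, is minimized at $0$, and satisfies $|\psi(x)-\psi(z)|\le G\|x-z\|$. We put $\kappa\triangleq1+G$.

Assumption 3.1 is only a normalization. Assumption 3.2 allows total variation, Huber and log-cosh penalties. Since $F$ is lower semicontinuous and coercive, it has a minimizer $x_*$. We write $F_*\triangleq F(x_*)$.

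**Example 3.3 (Mixture case).** Let $y_r=1/N$, $b_r=0$ and $\psi=0$. Then $x_*$ lies in the probability simplex. On the simplex, $F-1$ is the average negative log-likelihood of a mixture whose $j$-th component gives observation $r$ the density $a_{rj}$. List-mode tomography without background has the same form.

**Example 3.4 (Poisson case).** Let $Y_r\sim\mathrm{Poisson}(\langle A_r,\xi\rangle+\beta_r)$, $Y=\sum_rY_r$ and $c_j=\sum_rA_{rj}$. Substitute $x_j=c_j\xi_j/Y$, $a_{rj}=A_{rj}/c_j$, $b_r=\beta_r/Y$ and $y_r=Y_r/Y$. The negative log-likelihood divided by $Y$ is then (1) with $\psi=0$, up to a constant. Bins without counts contribute only to the linear term.

## 4 Ordered-Subsets EM Methods

We study OSEM in the mixture case. Define the responsibilities and their average over $S\subseteq[N]$ by

$$q_r(x)\triangleq\frac{a_r\odot x}{\langle a_r,x\rangle},\qquad P_S(x)\triangleq\frac1{|S|}\sum_{r\in S}q_r(x).$$

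> **Algorithm 1: OSEM**
>
> **Input:** subsets $S_1,\dots,S_T$ of size $m$, floor $\gamma\in(0,\frac1{2m}]$, $x_1=u$.
>
> **for** $t=1$ **to** $T$: $\quad x_{t+1}=M_{S_t}(x_t)\triangleq(1-\gamma)P_{S_t}(x_t)+\gamma u$
>
> **Return** $x_{T+1}$

Some floor is necessary. Suppose $a_1=\mathbf e_1$ is the only row with a positive first entry. With $\gamma=0$, any subset that omits this row sets the first weight to zero and makes $F$ infinite. Our bound depends on $\gamma$ only logarithmically.

We study the relaxed methods for the general problem (1), with no floor. Fix a partition $I_1,\dots,I_n$ of $[N]$ and vectors $s_1,\dots,s_n\in\mathbb R_+^d$ with $\sum_is_i=\mathbf 1$. Then $F=\sum_if_i+\psi$, where

$$f_i(x)\triangleq\langle s_i,x\rangle-\sum_{r\in I_i}y_r\log\rho_r(x).$$

In Example 3.4, $s_i$ is the sum of $a_r$ over all bins of the $i$-th subset, including those without counts. In Example 3.3, $s_i=\frac{|I_i|}{N}\mathbf 1$.

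> **Algorithm 2: Relaxed Ordered-Subsets EM**
>
> **Input:** relaxation parameters $\theta_k>0$, $x_1=u$.
>
> **for** $k=1$ **to** $K$:
>
> $\quad$ Choose any permutation $\sigma_k$ of $[n]$ and set $x_k^1=x_k$
>
> $\quad$ **for** $i=1$ **to** $n$: $\quad x_k^{i+1}=x_k^i\odot\big(\mathbf 1-\theta_k\nabla f_{\sigma_k^i}(x_k^i)\big)$
>
> $\quad$ $x_{k+1}=x_k^{n+1}\odot(\mathbf 1-\theta_kg_k)$, where $g_k\in\partial\psi(x_k^{n+1})$
>
> **Return** $x_{K+1}$

Algorithm 2 is BSREM with the usual EM scaling. When $\psi=0$, we take $g_k=0$ and obtain RAMLA.

### 4.1 Last-Iterate Convergence Rates

All theorems are proved in Appendix A.

#### 4.1.1 Random Subsets

**Theorem 4.1.** *Consider the mixture case. Suppose each $S_t$ is uniformly distributed over the $m$-element subsets of $[N]$, with arbitrary dependence across $t$. Fix $\nu,\beta\in(0,1]$ and let*

$$B\triangleq2+\log\frac d\gamma,\qquad L\triangleq1+\log(T+1),\qquad\varepsilon\triangleq\frac{d\log(24m^2B)+\log(4T/\beta)+4}{m}.$$

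*With probability at least $1-\beta$, Algorithm 1 satisfies*

$$F(x_{T+1})-F_*\le(1+\nu)\frac{\log d}{T}+\frac{2700\,BL^2\varepsilon}{\nu}.$$

The theorem covers a partition drawn once and reused, as well as one redrawn in every pass. With $m=N/n$, $T=nK$ and inverse polynomial $\gamma$, it reads

$$F(x_{T+1})-F_*\le(1+\nu)\frac{\log d}{nK}+\widetilde O\Big(\frac{dn}{\nu N}\Big).$$

The first term is the EM bound divided by $n$, with a constant arbitrarily close to one. Neither term depends on the entries of the rows.

The bound also suggests how many subsets to use. For $K\le N/d$, the choice $n\asymp\sqrt{N/(dK)}$ gives $\widetilde O(\sqrt{d/(NK)})$. So the last iterate of OSEM on fixed subsets matches the rate known for averaged portfolio methods under independent sampling.

**Theorem 4.2.** *Let the subsets be as in Theorem 4.1.*

*(a) There are data for which $F(x_{T+1})-F_*\ge\frac14\big(1\wedge\frac{\log(d-1)}{T}\big)$ surely.*

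*(b) If $d$ divides $N$ and $d\le m\le N/2$, there are data for which $\mathbb E[F(x_{T+1})-F_*]\ge\frac{d}{52m}$ for every $T\ge1$.*

Part (a) with $m=N$ shows that the worst case of batch EM is of order $\log d/K$. The factor $n$ in Theorem 4.1 is therefore a real gain in the worst-case rate.

#### 4.1.2 Arbitrary Subsets

We now allow any partition and any order. Write $\Lambda_k\triangleq\sum_{\ell=k}^K\theta_\ell$.

**Theorem 4.3.** *If $\frac1{2\kappa}\ge\theta_1\ge\dots\ge\theta_K>0$, then Algorithm 2 satisfies*

$$F(x_{K+1})-F_*\le\frac{\log d}{\Lambda_1}+17\kappa^2\sum_{k=1}^K\frac{\theta_k^2}{\Lambda_k}.$$

*In particular, $\theta_k=\frac1{2\kappa\sqrt k}$ gives*

$$F(x_{K+1})-F_*\le\frac{\kappa\,\big(2\log d+17(1+\log K)\big)}{\sqrt K}.$$

*For $K\ge\log d$, the schedule $\theta_k=\frac1{4\kappa}\sqrt{\frac{\log d}{K}}\cdot\frac{K-k+1}{K}$ gives*

$$F(x_{K+1})-F_*\le17\kappa\sqrt{\frac{\log d}{K}}.$$

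These bounds do not depend on $n$, on $N$, or on how unbalanced the subsets are. The same analysis gives convergence of the iterates with no rank or strict convexity condition.

**Theorem 4.4.** *If $0<\theta_k\le\frac1{2\kappa}$, $\sum_k\theta_k=\infty$ and $\sum_k\theta_k^2<\infty$, then $x_k$ converges to a minimizer of $F$.*

Incremental gradient descent on smooth convex functions has last-iterate rate $\widetilde O(K^{-2/3})$ (Liu & Zhou, 2024; Cai & Diakonikolas, 2024). One might hope for the same here. The next theorem rules this out.

**Theorem 4.5.** *Suppose that $n=2$ and $d\ge5$, or that $n\ge2$ and $d\ge(4nK)^4$. There is a mixture instance with $n$ singleton subsets on which, for all orders and all $\theta_1,\dots,\theta_K\in(0,n]$, every convex combination $x$ of $x_1,\dots,x_{K+1}$ satisfies*

$$F(x)-F_*\ge\frac1{24}\Big(1\wedge\sqrt{\frac{\log d}{K}}\Big).$$

The value $\theta_k=n$ is the unrelaxed step, so the theorem covers the whole relaxation range. One instance defeats every schedule. Hence adaptive schedules, reshuffling and averaging do not help, and the last bound of Theorem 4.3 is optimal for RAMLA up to a universal constant.

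## 5 Proof Idea

To bound a last iterate, it suffices to show that each iterate is almost as bad as the average of those after it. For gradient methods, this follows from a regret inequality that holds for every comparator. The classical EM inequality

$$F(x)-F_*\le\big\langle x_*,\log\big(P_{[N]}(x)/x\big)\big\rangle$$

instead uses that $x_*$ is a fixed point. Earlier iterates are not fixed points, and $x_*$ is not a fixed point of any subset update.

For OSEM, Jensen's inequality gives a substitute. The subset loss of $x$ exceeds that of $z$ by at most $\langle P_S(z),\log(P_S(x)/x)\rangle$. This does not telescope, because $P_S(z)$ changes with $S$. We show that $P_S(z)$ can be replaced by the update of $z$ on any other subset. The price is $\widetilde O(d/(\delta m))$ plus $\delta$ times the gaps of $x$ and $z$. For $z=x_\ell$, one such update is $x_{\ell+1}$, so the sum over later steps telescopes to a nonpositive number. Taking $\delta\asymp1/\log T$ finishes the argument.

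For the relaxed methods there is no concentration, and $\rho_r$ can grow by an arbitrary factor within one pass. We therefore track the loss $\Phi_k$ that is actually incurred during pass $k$, with each row evaluated when it is visited. As the comparator we use $x_\ell$ plus all the responsibility mass added during pass $\ell$. This point is close to $x_{\ell+1}$. Jensen's inequality, weighted by those responsibilities, compares $\Phi_k$ with $\Phi_\ell$. The remaining terms form a Riemann sum with a favorable sign, so no smoothness is needed.

The lower bound exploits the multiplicative update. A coordinate whose factors fluctuate across subsets loses order $\theta^2$ in logarithm per pass. If its advantage over the other coordinates is $\epsilon$, it gains order $\epsilon\theta$. The net gain is $O(\epsilon^2)$ for every $\theta$, so growing from weight $1/d$ takes $\Omega(\log d/\epsilon^2)$ passes.

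## 6 Limitation

Theorem 4.1 concerns random subsets of observations, with no background or regularizer. It does not cover the geometric subsets of binned tomography, and we have not optimized its constant or logarithmic factors. Theorem 4.3 covers those subsets but shows no acceleration, which Theorem 4.5 proves impossible without further assumptions. It also requires a Lipschitz regularizer, which excludes quadratic penalties. Finally, we do not determine the exact rate when relaxation is combined with large random subsets.

## References

- Ahn, S. and Fessler, J. A. Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms. *IEEE Trans. Med. Imaging*, 2003.
- Browne, J. and De Pierro, A. R. A row-action alternative to the EM algorithm for maximizing likelihood in emission tomography. *IEEE Trans. Med. Imaging*, 1996.
- Byrne, C. L. Block-iterative methods for image reconstruction from projections. *IEEE Trans. Image Process.*, 1996.
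- Cai, X. and Diakonikolas, J. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.
- Cappé, O. and Moulines, E. On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B*, 2009.
- Cover, T. M. An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory*, 1984.
- Csiszár, I. and Tusnády, G. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
- De Pierro, A. R. and Yamagishi, M. E. B. Fast EM-like methods for maximum "a posteriori" estimates in emission tomography. *IEEE Trans. Med. Imaging*, 2001.
- Haltmeier, M., Leitão, A., and Resmerita, E. On regularization methods of EM-Kaczmarz type. arXiv:0810.3619, 2008.
- Helou, E. S. and De Pierro, A. R. Convergence results for scaled gradient algorithms in positron emission tomography. *Inverse Problems*, 2005.
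- Helou, E. S., Censor, Y., Chen, T.-B., Chern, I-L., De Pierro, A. R., Jiang, M., and Lu, H. H.-S. String-averaging expectation-maximization for maximum likelihood estimation in emission tomography. arXiv:1402.2455, 2014.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- Hudson, H. M. and Larkin, R. S. Accelerated image reconstruction using ordered subsets of projection data. *IEEE Trans. Med. Imaging*, 1994.
- Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019.
- Li, Y.-H. Online positron emission tomography by online portfolio selection. *ICASSP*, 2020.
- Lin, C.-M., Cheng, H.-C., and Li, Y.-H. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. Preprint, 2021.
- Liu, Z. and Zhou, Z. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024.
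- Martin, R. and Tokdar, S. T. Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Stat.*, 2009.
- Neal, R. M. and Hinton, G. E. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
- Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- Reader, A. J. et al. One-pass list-mode EM algorithm for high-resolution 3-D PET image reconstruction into large arrays. *IEEE Trans. Nucl. Sci.*, 2002.
- Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- Shepp, L. A. and Vardi, Y. Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging*, 1982.
- Tsai, C.-E., Cheng, H.-C., and Li, Y.-H. Fast minimization of expected logarithmic loss via stochastic dual averaging. *AISTATS*, 2024.
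- Vatutin, V. A. and Mikhailov, V. G. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 1982.
- Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.
- Zhang, T. Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*, 2004.

## A Proofs of the Theorems

The lemmas used below are stated and proved in Appendices B and C.

### A.1 Random Subsets

The iterates of Algorithm 1 lie in $\mathcal X\triangleq\{x:\|x\|=1,\ x\ge\gamma u\}$. Let $x_\circ$ minimize $F$ over $\mathcal X$, and put $\mathrm{gap}(x)\triangleq F(x)-F(x_\circ)$. Comparing $x_\circ$ with $(1-\gamma)x_*+\gamma u$ gives

$$F(x_\circ)-F_*\le-\log(1-\gamma)\le2\gamma\le\varepsilon.\tag{2}$$

**Proof of Theorem 4.1.** Let $\delta=\nu/(4L)$ and $\zeta=333B\varepsilon/\delta$. We work on the event of Lemma B.1, on which Lemma B.2 holds. For the analysis, add one more step with $S_{T+1}\triangleq S_1$. Let $c_t=\mathrm{gap}(x_t)\ge0$, and let $A_t$ be the average of $c_t,\dots,c_{T+1}$.

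Apply Lemma B.2 with $x=x_t$, $S=S_t$, $z=x_\circ$ and $S'=S_1$, and sum over $t\in[T+1]$. The right sides add up to $\langle M_{S_1}(x_\circ),\log(x_{T+2}/u)\rangle\le\log d$. Hence

$$(1-\delta)A_1\le\frac{\log d}{T+1}+\zeta.\tag{3}$$

Next fix $\ell\in[T]$, take $z=x_\ell$ and $S'=S_\ell$, and sum over $t=\ell+1,\dots,T+1$. Since $M_{S_\ell}(x_\ell)=x_{\ell+1}$, the right sides add up to $-\mathrm{KL}(x_{\ell+1},x_{T+2})\le0$. Thus $(1-\delta)A_{\ell+1}\le(1+\delta)c_\ell+\zeta$, which implies

$$(1-2\delta)A_{\ell+1}\le c_\ell+\zeta.$$

Use Lemma C.1 with unit weights and $\delta'=2\delta$. As $\sum_{j=2}^{T+1}1/j\le L-1$, we get

$$\big(1-2\delta(L-1)\big)c_{T+1}\le A_1+\zeta(L-1).$$

Multiplying by $1-\delta$ and using (3) gives $(1-2\delta L)c_{T+1}\le\frac{\log d}{T}+\zeta L$. Since $(1-2\delta L)^{-1}=(1-\nu/2)^{-1}\le1+\nu\le2$,

$$c_{T+1}\le(1+\nu)\frac{\log d}{T}+\frac{2664\,BL^2\varepsilon}{\nu}.$$

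Adding (2) proves the theorem. ∎

**Proof of Theorem 4.2.** (a) Let $c=1\wedge\frac{\log(d-1)}{T}$, and let every row be $a=(1,e^{-c},\dots,e^{-c})$. The odds of the first coordinate against the rest start at $1/(d-1)$. The map $P_S$ multiplies them by $e^c$. Mixing with $u$ does not increase them, because the first coordinate stays at least $1/d$. So the first coordinate of $x_{T+1}$ is at most $1/2$, and

$$F(x_{T+1})-F_*=-\log\langle a,x_{T+1}\rangle\ge\frac{1-e^{-c}}2\ge\frac c4.$$

(b) Let each $\mathbf e_j$ occur $N/d$ times, and let $X_j$ count its occurrences in $S_T$. Then $x_{T+1}=(1-\gamma)X/m+\gamma u$. By Pinsker's inequality,

$$F(x_{T+1})-F_*=\mathrm{KL}(u,x_{T+1})\ge\tfrac12\|x_{T+1}-u\|^2.$$

Each $X_j$ is hypergeometric with mean $m/d$ and variance

$$\sigma^2=\frac md\Big(1-\frac1d\Big)\frac{N-m}{N-1}\ge\frac m{3d}\ge\frac13.$$

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Its fourth central moment is therefore at most $3\sigma^4+\sigma^2\le6\sigma^4$. Hölder's inequality then gives $\mathbb E|X_j-m/d|\ge\sigma/\sqrt6$. Since $\gamma\le1/6$, we obtain $\mathbb E\|x_{T+1}-u\|\ge\frac56\sqrt{d/(18m)}$. The claim follows from Jensen's inequality. ∎

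### A.2 Arbitrary Subsets

If row $r$ is processed at step $i$ of pass $k$, write $\rho_{k,r}\triangleq\rho_r(x_k^i)$. Define

$$h(x)\triangleq\|x\|+\psi(x),\qquad\Phi_k\triangleq h(x_k)-\sum_ry_r\log\rho_{k,r}.$$

The function $h$ is $\kappa$-Lipschitz. We also define

$$p_k^i\triangleq\sum_{r\in I_{\sigma_k^i}}y_r\frac{a_r\odot x_k^i}{\rho_{k,r}},\qquad w_k^i\triangleq x_k+\theta_k\sum_{i'<i}p_k^{i'},\qquad v_k\triangleq w_k^{n+1}.$$

The inner update is then

$$x_k^{i+1}=(\mathbf 1-\theta_ks_{\sigma_k^i})\odot x_k^i+\theta_kp_k^i.\tag{4}$$

**Proof of Theorem 4.3.** Let $c_k=\Phi_k-F_*$ and $A_\ell=\Lambda_\ell^{-1}\sum_{k\ge\ell}\theta_kc_k$. Lemma B.4 gives $\|x_*\|\le1$, so

$$\mathrm{KL}(x_*,u)\le\|x_*\|\log d+1-\|x_*\|\le\log d.$$

Summing Lemma B.6(b) over $k\in[K]$ yields

$$A_1\le\frac{\log d}{\Lambda_1}+5\kappa^2\sum_{k=1}^K\frac{\theta_k^2}{\Lambda_k}.\tag{5}$$

We claim that $A_{\ell+1}\le c_\ell+12\kappa^2\theta_\ell$ for every $\ell<K$. If $\Lambda_{\ell+1}\ge\theta_\ell$, sum Lemma B.6(a) over $k>\ell$ and use Lemma B.3(c):

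$$A_{\ell+1}\le c_\ell+7\kappa^2\theta_\ell+\frac{\mathrm{KL}(v_\ell,x_{\ell+1})}{\Lambda_{\ell+1}}\le c_\ell+\tfrac{19}2\kappa^2\theta_\ell.$$

Otherwise $\Lambda_\ell\le2\theta_\ell$, and Lemma B.3(d) gives $c_k\le c_\ell+12\kappa^2\theta_\ell$ for all $k>\ell$. This proves the claim.

Lemma C.1 with $\delta'=0$ now gives $c_K\le A_1+12\kappa^2\sum_{k<K}\theta_k^2/\Lambda_k$. By Lemma B.3(d) and $\Lambda_K=\theta_K$, we also have $F(x_{K+1})-F_*\le c_K+6\kappa^2\theta_K^2/\Lambda_K$. Together with (5), this is the general bound.

If $\theta_k=\theta/\sqrt k$, then $\Lambda_k\ge\theta(K-k+1)/\sqrt K$. Hence $\Lambda_1\ge\theta\sqrt K$ and

$$\sum_k\frac{\theta_k^2}{\Lambda_k}\le\theta\sqrt K\sum_k\frac1{k(K-k+1)}\le\frac{2\theta(1+\log K)}{\sqrt K}.$$

If $\theta_k=\theta(K-k+1)/K$, then $\Lambda_1\ge\theta K/2$ and $\theta_k^2/\Lambda_k\le2\theta/K$. The bound is then at most $\frac{2\log d}{\theta K}+34\kappa^2\theta$. Substituting the stated values of $\theta$ finishes the proof. ∎

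**Proof of Theorem 4.4.** By Lemmas B.3(d) and B.6(b), every minimizer $x_*$ satisfies

$$\mathrm{KL}(x_*,x_{k+1})\le\mathrm{KL}(x_*,x_k)-\theta_k\big(F(x_{k+1})-F_*\big)+11\kappa^2\theta_k^2.$$

Hence $\mathrm{KL}(x_*,x_k)$ converges for every minimizer, and $\liminf_kF(x_k)=F_*$. The iterates are bounded and $F$ is lower semicontinuous, so a subsequence converges to a minimizer $\bar x$. Along it, $\mathrm{KL}(\bar x,x_k)\to0$. This limit therefore holds along the whole sequence, which implies $x_k\to\bar x$. ∎

**Proof of Theorem 4.5.** Let $\epsilon=\frac16\big(1\wedge\sqrt{\log d/K}\big)$, $N=n$, $I_i=\{i\}$ and

$$a_i=n(1+\epsilon)\mathbf e_i+\sum_{j>n}\mathbf e_j.$$

With $\lambda=\theta_k/n\in(0,1]$, a step on row $i$ maps $x$ to $(1-\lambda)x+\lambda q_i(x)$. All iterates thus lie in the simplex, and their coordinates $j>n$ stay positive.

Let $\mu(x)=\sum_{j\le n}x_j$. The average of $\rho_i(x)$ over $i$ is $1+\epsilon\mu(x)$. The uniform distribution on $[n]$ makes every $\rho_i$ equal to $1+\epsilon$. So whenever $\mu(x)\le1/2$, Jensen's inequality gives

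$$F(x)-F_*\ge\log\frac{1+\epsilon}{1+\epsilon\mu(x)}\ge\frac{\epsilon(1-\mu(x))}{1+\epsilon}\ge\frac\epsilon4.$$

As $\mu$ is linear, it suffices to show that $\mu(x_k)\le1/2$ for all $k\le K+1$.

*Case $n=2$, $d\ge5$.* Consider one pass, and assume by symmetry that row 1 comes first. Let $\mu,\rho_1,\rho_2$ be the values at the start of the pass. After the first step, $\rho_2$ becomes $\rho_2'=(1-\lambda)\rho_2+\lambda(1-\mu)/\rho_1$. Since $\rho_1\rho_2\le(1+\epsilon\mu)^2\le1+3\epsilon\mu$,

$$\rho_1\rho_2'\le1+(3\epsilon-\lambda)\mu.$$

The pass multiplies $1-\mu$ by

$$\Big(1-\lambda+\frac\lambda{\rho_1}\Big)\Big(1-\lambda+\frac\lambda{\rho_2'}\Big)\ge(\rho_1\rho_2')^{-\lambda}\ge1-\lambda(3\epsilon-\lambda)\mu\ge1-\tfrac94\epsilon^2\mu.$$

The first inequality is weighted AM–GM, and the second uses $t^{-\lambda}\ge1-\lambda(t-1)$. So $\mu$ grows by a factor of at most $1+\frac94\epsilon^2$ per pass. Therefore $\mu(x_k)\le\frac2de^{9\epsilon^2K/4}\le2d^{-15/16}\le\frac12$.

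*Case $d\ge(4nK)^4$.* We show by induction over the inner steps that $\mu\le\epsilon$. Let $c=\frac{1+\epsilon}{1-\epsilon}\le1+3\epsilon$. As long as $\mu\le\epsilon$, every $\rho_i$ is at least $1-\epsilon$. A step on row $i$ then multiplies coordinate $i$ by at most $W_1=1-\lambda+\lambda nc\le2n$. It multiplies the other coordinates in $[n]$ by $W_0=1-\lambda$.

Put $p=1/n$ and $p'=1/(nc)$, so that $p'W_1+(1-p')W_0=1$. By Jensen's inequality and $\log t\le t-1$,

$$p\log W_1+(1-p)\log W_0\le p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\le\frac{(p-p')^2}{p'(1-p')}\le\frac{2(c-1)^2}{n}.$$

A complete pass thus multiplies each coordinate in $[n]$ by at most $W_1W_0^{n-1}\le e^{18\epsilon^2}$. An incomplete pass multiplies it by at most $2n$. Hence, at the start and after the next step,

$$\mu\le\frac nd\cdot e^{18\epsilon^2K}\cdot2n\le\frac{2n^2}{\sqrt d}\le\frac1{8K^2}\le\epsilon.$$

This completes the induction. ∎

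## B Theoretical Analysis

### B.1 Random Subsets

For a function $\omega$ of the row index, write $\mathbb E_S\omega$ for its average over $S$ and $\mathbb E_N\omega$ for its average over $[N]$. For $x\in\mathcal X$, define

$$Z_r(x)\triangleq\log\frac{\rho_r(x_\circ)}{\rho_r(x)}.$$

Then $\mathbb E_NZ(x)=\mathrm{gap}(x)$ and $|Z_r(x)|\le B-2$. First-order optimality of $x_\circ$ on $\mathcal X$ says that $\mathbb E_Ne^{-Z(x)}\le1$. By Lemma C.2,

$$\mathbb E_NZ(x)^2\le B\,\mathrm{gap}(x).\tag{6}$$

Fix $\delta\in(0,1]$ and let $\alpha\triangleq\delta/(9B)$. The first lemma holds uniformly in $x$, which is what allows subsets to be reused.

**Lemma B.1.** *With probability at least $1-\beta$, all $S\in\{S_1,\dots,S_T\}$ and all $x\in\mathcal X$ satisfy:*

*(a) $|\mathbb E_SZ(x)-\mathrm{gap}(x)|\le\alpha B\,\mathrm{gap}(x)+\varepsilon/\alpha$.*

*(b) $\mathbb E_SZ(x)^2\le2B\,\mathrm{gap}(x)+B^2\varepsilon$.*

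*(c) $\sum_j\big(\sqrt{P_S(x)_j}-\sqrt{P_{[N]}(x)_j}\big)^2\le4\varepsilon$.*

*Proof.* Let $\Omega$ consist of the functions $\pm\alpha Z_r(x)$, $Z_r(x)^2/B^2$ and $\langle q_r(x),\phi\rangle$ of $r$, where $x\in\mathcal X$ and $\phi\in[-1,1]^d$. All of them take values in $[-1,1]$.

Split $\mathcal X$ into at most $(8mB)^d$ cells on which every $\log x_j$ varies by at most $1/(8m)$. Within a cell, $Z_r$ varies by at most $1/(8m)$, and $q_r$ varies in norm by at most $e^{1/(4m)}-1\le1/(2m)$. Pick one point per cell, and round the entries of $\phi$ to the nearest multiple of $1/m$. This gives a $1/m$-net of $\Omega$ in the supremum norm, of size at most $4(24m^2B)^d$.

By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Also, $e^t\le1+t+t^2$ on $[-1,1]$. So for fixed $\omega\in\Omega$ and uniformly random $S$,

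$$\mathbb E\exp(m\,\mathbb E_S\omega)\le(\mathbb E_Ne^\omega)^m\le\exp\big(m(\mathbb E_N\omega+\mathbb E_N\omega^2)\big).$$

Apply Markov's inequality and a union bound over the net and over $t\in[T]$. Passing from the net to $\Omega$ costs at most $4/m$. Thus, with probability at least $1-\beta$,

$$\mathbb E_S\omega\le\mathbb E_N\omega+\mathbb E_N\omega^2+\varepsilon\qquad\text{for all }\omega\in\Omega,\ S\in\{S_1,\dots,S_T\}.\tag{7}$$

Part (a) follows from (6) and (7) with $\omega=\pm\alpha Z(x)$. Part (b) follows with $\omega=Z(x)^2/B^2$, for which $\omega^2\le\omega$.

For (c), write $p=P_S(x)$, $\bar p=P_{[N]}(x)$ and $\Gamma=\sum_j\frac{(p_j-\bar p_j)^2}{p_j+\bar p_j}$, with $0/0=0$. Since $\langle q_r,\phi\rangle^2\le\langle q_r,\phi^2\rangle$, inequality (7) gives $\langle p-\bar p,\phi\rangle\le\langle\bar p,\phi^2\rangle+\varepsilon$. The choice $\phi=\frac{p-\bar p}{2(p+\bar p)}$ yields $\Gamma/2\le\Gamma/4+\varepsilon$. The sum in (c) is at most $\Gamma$, so it is at most $4\varepsilon$. ∎

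The next lemma extends the EM inequality to an arbitrary comparator and to two different subsets.

**Lemma B.2.** *On the event of Lemma B.1, all $x,z\in\mathcal X$ and $S,S'\in\{S_1,\dots,S_T\}$ satisfy*

$$(1-\delta)\,\mathrm{gap}(x)-(1+\delta)\,\mathrm{gap}(z)-\frac{333B\varepsilon}{\delta}\le\Big\langle M_{S'}(z),\log\frac{M_S(x)}{x}\Big\rangle.$$

*Proof.* Let $p=P_S(z)$, $p'=P_{S'}(z)$, $U=\log(M_S(x)/x)$ and $D_r=Z_r(x)-Z_r(z)$. Note that $|U_j|\le B-2$. For $p_j>0$, define

$$\tau_j=\frac{\mathbb E_S[q_r(z)_jD_r]}{p_j},\qquad\phi_j=\log\frac{p_j}{z_j}+\tau_j.$$

By Jensen's inequality,

$$\frac{P_S(x)_j}{x_j}=\frac{\mathbb E_S[q_r(z)_je^{D_r}]}{z_j}\ge e^{\phi_j}.$$

Let $\xi_j=\max\{\phi_j,-B\}$ if $p_j>0$, and $\xi_j=-B$ otherwise. Since $M_S(x)\ge(1-\gamma)P_S(x)$, we have $\xi_j\le U_j+2\gamma$, and hence $|\xi_j|\le B$. Also $\|M_{S'}(z)-p'\|\le2\gamma$. Therefore

$$\langle M_{S'}(z),U\rangle\ge\langle p',\xi\rangle-2\gamma B\ge\langle p',\xi\rangle-\varepsilon/\alpha.\tag{8}$$

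We now pass from $p'$ to $p$. Let $\eta_j=|\sqrt{p'_j}-\sqrt{p_j}|$. Lemma B.1(c) and the triangle inequality give $\sum_j\eta_j^2\le16\varepsilon$. Moreover, $|p'_j-p_j|\le2\eta_j\sqrt{p_j}+\eta_j^2$. By AM–GM and $B\le1/\alpha$,

$$\langle p',\xi\rangle\ge\langle p,\xi\rangle-\alpha\langle p,\xi^2\rangle-32\varepsilon/\alpha.\tag{9}$$

Write $\Sigma=\mathrm{gap}(x)+\mathrm{gap}(z)$. Since $\xi_j\ge\phi_j$ on the support of $p$, Lemma B.1(a) gives

$$\langle p,\xi\rangle\ge\mathrm{KL}(p,z)+\mathbb E_SD\ge\mathrm{KL}(p,z)+\mathrm{gap}(x)-\mathrm{gap}(z)-\alpha B\Sigma-2\varepsilon/\alpha.\tag{10}$$

For the second moment, note that $|\xi_j|\le|\phi_j|$ on the support of $p$. Lemma C.2, applied to $\log(p_j/z_j)$ with $j\sim p$, gives $\sum_jp_j\log^2(p_j/z_j)\le B\,\mathrm{KL}(p,z)$. Jensen's inequality gives

$$\sum_jp_j\tau_j^2\le\mathbb E_SD^2\le2\,\mathbb E_SZ(x)^2+2\,\mathbb E_SZ(z)^2.$$

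With Lemma B.1(b), we obtain

$$\langle p,\xi^2\rangle\le2B\,\mathrm{KL}(p,z)+8B\Sigma+8B^2\varepsilon.\tag{11}$$

Combine (8)–(11). Since $2\alpha B\le1$, the total coefficient of $\mathrm{KL}(p,z)$ is nonnegative, and $8\alpha B^2\le2/\alpha$. Thus

$$\langle M_{S'}(z),U\rangle\ge\mathrm{gap}(x)-\mathrm{gap}(z)-9\alpha B\Sigma-37\varepsilon/\alpha.$$

This is the claim, because $\delta=9\alpha B$. ∎

### B.2 Arbitrary Subsets

We use the notation of Appendix A.2 and assume $0<\theta_k\le1/(2\kappa)$ for all $k$. All iterates are then strictly positive. The first lemma records that coordinates can only shrink slowly and that the total mass stays bounded.

**Lemma B.3.** *For every $k$, the following hold.*

*(a) $(1-\theta_k)w_k^i\le x_k^i\le w_k^i$ and $x_{k+1}\ge(1-\kappa\theta_k)x_k^i$ for all $i\in[n+1]$.*

*(b) $\|x_k\|\le2$, $\|v_k-x_k\|\le\theta_k$ and $\|v_k\|\le5/2$.*

*(c) $\mathrm{KL}(v_k,x_{k+1})\le\frac52\kappa^2\theta_k^2$.*

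*(d) $F(x_{k+1})\le\Phi_k+6\kappa^2\theta_k$, and $\Phi_{k'}\le\Phi_k+6\kappa^2\sum_{\ell=k}^{k'}\theta_\ell$ for $k'>k$.*

*Proof.* Write $\theta=\theta_k$.

(a) Since $\sum_is_i=\mathbf 1$, the product of the factors $1-\theta s_{ij}$ over any set of indices $i$ lies in $[1-\theta,1]$. Unrolling (4) gives the first claim, and also $x_k^{n+1}\ge(1-\theta)x_k^i$. The entries of $g_k$ lie in $[-G,G]$. This gives the second claim, as well as

$$(1-\kappa\theta)v_k\le x_{k+1}\le(1+\kappa\theta)v_k.\tag{12}$$

(b) Summing the coordinates of the updates gives

$$\|x_k\|-\|x_{k+1}\|=\theta\sum_i\langle s_{\sigma_k^i},x_k^i\rangle+\theta\langle g_k,x_k^{n+1}\rangle-\theta\sum_ry_r\Big(1-\frac{b_r}{\rho_{k,r}}\Big).\tag{13}$$

By (a), the first sum is at least $(1-\theta)\|x_k\|\ge\|x_k\|/2$. By convexity, $\langle g_k,x_k^{n+1}\rangle\ge\psi(x_k^{n+1})-\psi(0)\ge0$. The last sum equals $\sum_i\|p_k^i\|$ and is at most $1$. So $\|x_{k+1}\|\le(1-\theta/2)\|x_k\|+\theta$ and $\|v_k-x_k\|\le\theta$. Part (b) follows by induction.

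(c) Use (12), part (b), and $t-1-\log t\le(t-1)^2$ for $t\ge1/2$.

(d) By (12) and (b), $\|x_{k+1}-x_k\|\le\frac72\kappa\theta$. Hence $h$ increases by at most $\frac72\kappa^2\theta$ in pass $k$. By (a),

$$\rho_r(x_{k+1})\ge(1-\kappa\theta)\rho_{k,r},\qquad\rho_{k',r}\ge\rho_{k,r}\prod_{\ell=k}^{k'}(1-\kappa\theta_\ell).$$

Both claims now follow from $-\log(1-t)\le2t$ on $[0,1/2]$. ∎

For a positive vector $\pi\in\mathbb R^N$, define $R(\pi)\triangleq\sum_ry_ra_r/\pi_r$. Let $\pi_*\triangleq(\rho_r(x_*))_r$, which is positive because $F_*$ is finite.

**Lemma B.4.** *Every minimizer satisfies $\|x_*\|\le1$ and $R(\pi_*)\le\kappa\mathbf 1$.*

*Proof.* For $t\in(0,1)$, we have $\psi(tx_*)\le\psi(x_*)$ and $\rho_r(tx_*)\ge t\rho_r(x_*)$. Thus

$$0\le F(tx_*)-F_*\le-(1-t)\|x_*\|-\log t.$$

Dividing by $1-t$ and letting $t\uparrow1$ proves the first claim. The second follows from $0\le F(x_*+t\mathbf e_j)-F_*\le t(\kappa-R(\pi_*)_j)+o(t)$ as $t\downarrow0$. ∎

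The next lemma is the central step. It shows that an earlier pass can serve as a comparator, however far the iterates moved during that pass.

**Lemma B.5.** *For every positive $\pi\in\mathbb R^N$, the inequality*

$$\big\langle v,\log(\mathbf 1+\theta R(\pi))\big\rangle\ge\theta\sum_ry_r\Big(\log\frac{\pi'_r}{\pi_r}+1-\frac{b_r}{\pi_r}\Big)-\chi\tag{14}$$

*holds in each of the following cases.*

*(a) $v=v_\ell$, $\pi'_r=\rho_{\ell,r}$, $0<\theta\le\theta_\ell$ and $\chi=0$.*

*(b) $v=x_*$, $\pi'=\pi_*$, $0<\theta\le\frac1{2\kappa}$ and $\chi=\kappa\theta^2$.*

*Proof.* Let $t_r=\pi'_r/\pi_r$. In both cases we define numbers $Q_{rj}\ge0$ with $\sum_jQ_{rj}=y_r(1-b_r/\pi'_r)$. Since $1+\log t_r\le t_r$, such numbers satisfy

$$\sum_{r,j}Q_{rj}(1+\log t_r)\ge\sum_ry_r\Big(\log t_r+1-\frac{b_r}{\pi_r}\Big).\tag{15}$$

(a) By concavity, $\log(\mathbf 1+\theta R(\pi))\ge\frac\theta{\theta_\ell}\log(\mathbf 1+\theta_\ell R(\pi))$. So we may assume $\theta=\theta_\ell$, and we drop the index $\ell$. Let $i(r)$ be the step at which row $r$ is processed, and put $Q_{rj}=y_ra_{rj}x_j^{i(r)}/\pi'_r$. Then $v_j=x_j+\theta\sum_rQ_{rj}$, and

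$$1+\theta R(\pi)_j=\frac{x_j}{v_j}\cdot\frac{v_j}{x_j}+\sum_r\frac{\theta Q_{rj}}{v_j}\cdot\frac{v_jt_r}{x_j^{i(r)}}$$

is a convex combination. Jensen's inequality and $x^i\le w^i$ give

$$v_j\log(1+\theta R(\pi)_j)\ge\theta\sum_rQ_{rj}\log t_r+x_j\log\frac{v_j}{x_j}+\sum_{i=1}^n(w_j^{i+1}-w_j^i)\log\frac{v_j}{w_j^i}.$$

The last sum is a left Riemann sum of a decreasing function. It is therefore at least

$$\int_{x_j}^{v_j}\log\frac{v_j}{w}\,dw=v_j-x_j-x_j\log\frac{v_j}{x_j}.$$

Hence $v_j\log(1+\theta R(\pi)_j)\ge\theta\sum_rQ_{rj}(1+\log t_r)$. Sum over $j$ and apply (15).

(b) Put $Q_{rj}=y_ra_{rj}v_j/\pi'_r$ and $\lambda_j=\theta R(\pi_*)_j$. By Lemma B.4, $\lambda_j\le\kappa\theta\le1/2$. Also $v_j\lambda_j=\theta\sum_rQ_{rj}$. For $v_j>0$,

$$1+\theta R(\pi)_j=(1-\lambda_j)\cdot\frac1{1-\lambda_j}+\sum_r\frac{\theta Q_{rj}}{v_j}\cdot t_r$$

is a convex combination. By Jensen's inequality and $-\log(1-\lambda_j)\ge\lambda_j$,

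$$v_j\log(1+\theta R(\pi)_j)\ge\theta\sum_rQ_{rj}(1+\log t_r-\kappa\theta).$$

Both sides vanish when $v_j=0$. Sum over $j$, and use (15) and $\sum_{r,j}Q_{rj}\le1$. ∎

We can now bound the progress of one pass against either comparator.

**Lemma B.6.** *(a) If $\theta_k\le\theta_\ell$, then*

$$\theta_k(\Phi_k-\Phi_\ell)\le\mathrm{KL}(v_\ell,x_k)-\mathrm{KL}(v_\ell,x_{k+1})+7\kappa^2\theta_k\theta_\ell.$$

*(b) For every $k$ and every minimizer $x_*$,*

$$\theta_k(\Phi_k-F_*)\le\mathrm{KL}(x_*,x_k)-\mathrm{KL}(x_*,x_{k+1})+5\kappa^2\theta_k^2.$$

*Proof.* Write $\theta=\theta_k$, $\pi_r=\rho_{k,r}$ and $R^i=p_k^i/x_k^i$, so that $\sum_iR^i=R(\pi)$. By (4),

$$\frac{x_k^{i+1}}{x_k^i}=\mathbf 1-\theta s_{\sigma_k^i}+\theta R^i\ge(\mathbf 1-\theta s_{\sigma_k^i})\odot(\mathbf 1+\theta R^i).$$

Multiply over $i$ and include the regularizer step. We have $\prod_i(\mathbf 1+\theta R^i)\ge\mathbf 1+\theta R(\pi)$ and $\sum_is_{ij}^2+g_{k,j}^2\le\kappa^2$. Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$,

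$$\log\frac{x_{k+1}}{x_k}\ge\log(\mathbf 1+\theta R(\pi))-\theta(\mathbf 1+g_k)-\kappa^2\theta^2\mathbf 1.\tag{16}$$

Let $(v,\pi',\chi)$ be as in either case of Lemma B.5, and define

$$J\triangleq\mathrm{KL}(v,x_k)-\mathrm{KL}(v,x_{k+1})=\Big\langle v,\log\frac{x_{k+1}}{x_k}\Big\rangle+\|x_k\|-\|x_{k+1}\|.$$

Insert (13), (14) and (16). The terms $1-b_r/\pi_r$ cancel, which leaves

$$J\ge\theta\Big[\sum_ry_r\log\frac{\pi'_r}{\pi_r}+\sum_i\langle s_{\sigma_k^i},x_k^i\rangle-\|v\|+\langle g_k,x_k^{n+1}-v\rangle\Big]-\kappa^2\theta^2\|v\|-\chi.$$

By Lemma B.3(a) and (b), $\sum_i\langle s_{\sigma_k^i},x_k^i\rangle\ge\|x_k\|-2\theta$ and $\|x_k^{n+1}-x_k\|\le3\theta$. By Assumption 3.2,

$$\langle g_k,x_k^{n+1}-v\rangle\ge\psi(x_k^{n+1})-\psi(v)\ge\psi(x_k)-\psi(v)-3G\theta.$$

Writing $V\triangleq h(v)-\sum_ry_r\log\pi'_r$, we conclude that

$$J\ge\theta(\Phi_k-V)-3\kappa\theta^2-\kappa^2\theta^2\|v\|-\chi.$$

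In case (a), $V\le\Phi_\ell+\kappa\theta_\ell$, $\|v\|\le5/2$ and $\chi=0$. In case (b), $V=F_*$, $\|v\|\le1$ and $\chi=\kappa\theta^2$. Both claims follow because $\kappa\ge1$. ∎

## C Technical Lemmas

The first lemma is the suffix-averaging argument of Shamir & Zhang (2013). It allows the multiplicative error treated by Liu & Zhou (2024) and Cai & Diakonikolas (2024).

**Lemma C.1.** *Let $\theta_1,\dots,\theta_K>0$ and $c_1,\dots,c_K\in\mathbb R$. Put $\Lambda_k=\sum_{\ell\ge k}\theta_\ell$ and $A_k=\Lambda_k^{-1}\sum_{\ell\ge k}\theta_\ell c_\ell$. Suppose $(1-\delta')A_{k+1}\le c_k+\zeta_k$ for all $k<K$, where $\delta'\in[0,1)$ and $\zeta_k\ge0$. Then*

$$c_K\prod_{k<K}\Big(1-\frac{\delta'\theta_k}{\Lambda_k}\Big)\le A_1+\sum_{k<K}\frac{\theta_k\zeta_k}{\Lambda_k}.$$

*Proof.* For $k<K$,

$$\Lambda_kA_k=\theta_kc_k+\Lambda_{k+1}A_{k+1}\ge(\Lambda_k-\delta'\theta_k)A_{k+1}-\theta_k\zeta_k.$$

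Let $\Pi_k=\prod_{\ell<k}(1-\delta'\theta_\ell/\Lambda_\ell)\in(0,1]$. Multiplying by $\Pi_k/\Lambda_k$ gives $\Pi_{k+1}A_{k+1}\le\Pi_kA_k+\theta_k\zeta_k/\Lambda_k$. Sum over $k<K$ and use $A_K=c_K$. ∎

The second lemma is the standard variance bound for log-likelihood ratios.

**Lemma C.2.** *Let $B\ge2$. If a random variable $Z$ satisfies $Z\le B-2$ and $\mathbb Ee^{-Z}\le1$, then $\mathbb EZ^2\le B\,\mathbb EZ$.*

*Proof.* For $z\le0$, we have $e^{-z}-1+z\ge z^2/2$. For $z\ge0$, the inequality $e^{-z}\ge\frac{2-z}{2+z}$ gives $e^{-z}-1+z\ge\frac{z^2}{2+z}$. Hence $\mathbb EZ\ge\mathbb E[e^{-Z}-1+Z]\ge\mathbb EZ^2/B$. ∎
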